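# Post-Processing Quantized Consensus at High Resolution: Exact Worst-Case Error Exponents and a π/2 Speed Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Soh and Xie estimate the sample mean of a sensor network by a running average of probabilistically quantized consensus iterates, and ask what other averages can achieve. We keep their consensus recursion, on doubly stochastic networks and without a correction term, and allow each node an arbitrary estimator. We study the worst-case root mean square error over bounded data and over networks of all sizes with spectral gap at least $\gamma$. The quantization step $\Delta$ and the gap tend to zero with $\ln(1/\gamma)=o(\ln(1/\Delta))$. After $K\sim\kappa\gamma^{-1}\ln(1/\Delta)$ steps, the optimal error on symmetric networks is $\Delta^{\Phi(\kappa)+o(1)}$, where
$$\Phi(\kappa)=\frac2\pi\int_0^{\min\{1,\pi\kappa/2\}}\sqrt{\frac{1-r}{r}}\,dr .$$
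An explicit running average with oscillating weights attains this exponent, and no estimator exceeds it, even one that is nonlinear and knows the network. Thus post-processing reaches accuracy $\Delta^{1+o(1)}$ faster than the plain iteration by a factor of exactly $\pi/2$. On directed networks the optimal exponent is $\min\{\kappa,1\}$, which the plain iteration already attains.

## I. Introduction

In decentralized estimation, sensors compute the mean of their measurements by repeatedly exchanging messages with their neighbors. When the messages are quantized, the states keep fluctuating around the mean. Fang and Li [2] removed these fluctuations by averaging each state over time. Zhu, Soh and Xie [1] extended the method to directed networks and left open the effect of other forms of running average.

There is an apparent opportunity here. On a symmetric network with spectral gap $\gamma$, the plain iteration needs about $\gamma^{-1}$ steps to reduce its error by a factor $e$. Without quantization, a Chebyshev combination of the same iterates needs only about $(2\gamma)^{-1/2}$. Such a combination has huge coefficients, however, and amplifies quantization errors. We determine how much of the acceleration survives at high resolution.

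### A. Related work

Probabilistic quantization for consensus was studied in [3], and the update rule used here in [4]. The analyses in [1], [2] concern one estimator as the number of steps tends to infinity. Dynamic encoders [5] and diminishing step sizes [6] reach the exact mean by changing the recursion. They are outside our model.

Linear combinations of consensus iterates underlie finite-time consensus [7] and polynomial filtering [8]. The closest work on their stability is in optimization. Scieur, d'Aspremont and Bach [9] and Barré, Taylor and d'Aspremont [10] control extrapolation under perturbations through Chebyshev problems with penalized or constrained coefficients, and bound the optimal values. We are not aware of an earlier determination of the exponent of these problems, or of a matching lower bound for nonlinear estimators under probabilistic quantization.

Several of our tools have precedents. Complex-analytic bounds for polynomials with restricted coefficients appear in [11]. Linear programming duality and the three-lines theorem are combined for statistical lower bounds in [12]. The Laplace transform attenuates an oscillation of frequency $\nu$ in $\ln t$ by about $e^{-\pi\nu/2}$ [13], and our weights are a finite-horizon version of such an oscillation. Our directed example adapts the shift matrix commonly used to rule out acceleration for nonsymmetric linear systems.

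### B. Summary of contributions

Firstly, we construct a weighted running average for symmetric networks and bound its error for every realization of the quantizer (Theorem 1). The weights depend only on the horizon, the quantization step and a lower bound on the gap.

Secondly, we prove lower bounds for all estimators (Theorems 2–4). Rounding errors depend on the data, so a bound in an additive white noise model would not suffice. We construct networks on which the true quantizer hides the same signals as additive noise would. In the high-resolution, small-gap limit of the abstract, the upper and lower exponents coincide (Theorem 5).

Section II gives the model, Section III the estimator and Section IV the lower bounds. Section V tabulates the exponents and Section VI concludes. The longer proofs are in the appendices.

*Notation:* $\mathbf 1$ is the all-one vector, $\|\cdot\|$ is the Euclidean or spectral norm, and $d_{\rm TV}$ is total variation distance.

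## II. Problem formulation

Node $i\in\{1,\dots,n\}$ holds $y_i\in[-1,1]$, and the target is $\hat\theta=\frac1n\sum_i y_i$. The nodes run
$$\mathbf x(t+1)=\mathbf x(t)-(\mathbf I-\mathbf P)\,\mathcal Q(\mathbf x(t)),\qquad \mathbf x(0)=\mathbf y, \tag{1}$$
where $\mathcal Q$ acts componentwise. Node $i$ receives the message $\mathcal Q(x_j(t))$ if and only if $P_{ij}>0$.

*Assumption 1:* $\mathbf P$ is doubly stochastic, has a positive diagonal, and satisfies $\|\mathbf P-\mathbf 1\mathbf 1^T/n\|\le1-\gamma$.

Let $\mathcal D$ be the class of all such matrices, of all sizes, and let $\mathcal S\subset\mathcal D$ consist of the symmetric ones. Throughout,
$$0<\gamma\le 1/40,\qquad K\ge2,\qquad b\triangleq\ln(1/\Delta)\ge2 .$$

*Remark 1:* With $\mathbf P=\mathbf I-\alpha\mathbf L$, (1) is the recursion of [1] with zero correction term. The correction compensates for a nonuniform left eigenvector, and under Assumption 1 that eigenvector is uniform. We do not analyze the time-varying correction obtained by estimating it.

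### A. Probabilistic quantization

For real $z$, let $q(z)=\lfloor z\rfloor+1$ with probability $z-\lfloor z\rfloor$, and $q(z)=\lfloor z\rfloor$ otherwise. Then $\mathcal Q(x)=\Delta q(x/\Delta)$.

*Assumption 2:* Each rounding uses a fresh uniform random number, private to its node.

We do not assume that the rounding errors are independent of the data. They are at most $\Delta$ in magnitude, so unrolling (1) gives
$$\|\mathbf x(k)-\mathbf P^k\mathbf y\|_\infty\le2k\Delta . \tag{2}$$

### B. Estimators and their error

After $K$ steps, node $i$ outputs $\tilde\theta_i$. This may be any measurable function of its *view*, which consists of $y_i$, its own random numbers, and all messages it has sent or received. The function may depend on $\mathbf P$, $K$ and $\Delta$. For a class $\mathcal P$ of networks, define
$$R_{\mathcal P}(K)=\sup_{\mathbf P\in\mathcal P}\ \inf_{\tilde\theta}\ \sup_{\mathbf y\in[-1,1]^n}\Big(\frac1n\sum_{i=1}^n\mathbb E(\tilde\theta_i-\hat\theta)^2\Big)^{1/2}.$$

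We use Le Cam's two-point argument in the following form. Suppose two data vectors have means differing by $D$. Suppose also that, for each node in a fraction $\varphi$ of the network, the two views can be coupled to agree with probability at least $1/2$. At each such node the two mean square errors sum to at least $D^2/4$. Hence
$$R_{\mathcal P}(K)\ge D\sqrt{\varphi/8}. \tag{3}$$

### C. Preliminaries

For $b>0$ and $\mu\ge0$, put $\nu=2b/\pi$ and $\beta=\arcsin\sqrt{\min\{1,\mu/\nu\}}$, and define
$$\Psi(b,\mu)\triangleq\int_0^{\min\{\mu,\nu\}}\sqrt{\nu/r-1}\,dr=\nu(\beta+\sin\beta\cos\beta). \tag{4}$$
Then $\Psi(b,\mu)=b\,\Phi(\mu/b)$, and $\Psi(b,\mu)=b$ for $\mu\ge\nu$. Also $\partial\Psi/\partial b=2\beta/\pi\le1$.

The first lemma limits what a polynomial filter can do.

**Lemma 1.** Let $b,g>0$, and let $p$ be a polynomial of degree at most $K$. If $|p|\le1$ on $[0,e^{-g}]$ and $|p|\le e^b$ on the unit circle, then
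$$|p(1)|\le e^{\Psi(b,gK)}.$$

*Proof:* See Appendix A.

The second shows that a sum of staggered roundings behaves almost like its input plus additive noise.

**Lemma 2.** Let $\ell\ge12$ and $\Sigma_\ell(z)=\sum_{j=0}^{\ell-1}q(z+j/\ell)$, with independent roundings. For every integer $r$ and all real $z,z'$,
$$d_{\rm TV}\big(\Sigma_\ell(z'),\,\Sigma_\ell(z)+r\big)\le4\sqrt\ell\,\big|z'-z-r/\ell\big| .$$

*Proof:* See Appendix B.

## III. A running average with oscillating weights

Let $T_K=K-\sqrt{2Kb}-b$, and suppose $T_K>0$. Set
$$\nu=2b/\pi,\qquad T=\min\{T_K,\nu/\gamma\},\qquad\mu=\gamma T .$$
Let $\pi_k(\tau)$ be the probability that $\min\{X,K\}=k$, where $X$ is Poisson with mean $\tau$. Define
$$w_k=\frac1Z\int_{\mathbb R}\pi_k(T\operatorname{sech}u)\cos(\nu u-\mu\tanh u)\operatorname{sech}^2u\,du,\qquad 0\le k\le K, \tag{5}$$
where $Z$ is chosen so that $\sum_kw_k=1$.

**Algorithm 1** (at node $i$).

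1. Compute $w_0,\dots,w_K$ from $(K,\gamma,\Delta)$.
2. Run (1) for $K$ steps, accumulating $\sum_kw_kx_i(k)$ in one register.
3. Output $\tilde\theta_i=\sum_{k=0}^Kw_kx_i(k)$.

The next lemma shows that these weights are well defined and attain the bound of Lemma 1 up to lower-order terms.

**Lemma 3.** We have $Z\ge e^{\Psi(b,\gamma T_K)-b}/(2\nu)$ and $\sum_k|w_k|\le2/Z$. Moreover, $p(\lambda)=\sum_kw_k\lambda^k$ satisfies
$$|p(\lambda)|\le(14\nu+4)e^{-b}/Z\qquad\text{for }-1\le\lambda\le1-\gamma .$$

*Proof:* See Appendix C.

**Theorem 1.** Suppose $T_K>0$. For every $\mathbf P\in\mathcal S$, every $\mathbf y\in[-1,1]^n$ and every outcome of the roundings, Algorithm 1 satisfies
$$\Big(\frac1n\sum_i(\tilde\theta_i-\hat\theta)^2\Big)^{1/2}\le44K^2e^{-\Psi(b,\gamma T_K)} .$$

*Proof:* Since $p(1)=1$ and $\mathbf P$ is symmetric, Lemma 3 gives
$$\|p(\mathbf P)\mathbf y-\hat\theta\mathbf 1\|/\sqrt n\le(14\nu+4)e^{-b}/Z .$$
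By (2), quantization adds at most $2K\Delta\sum_k|w_k|\le4Ke^{-b}/Z$. Now use the lower bound on $Z$ and $\nu\le b\le K$. ∎

*Remark 2:* Negative weights are essential. Take a symmetric two-node network with second eigenvalue $1-\gamma$ and $\mathbf y=(1,-1)$. Then $\mathbb E x_1(k)=(1-\gamma)^k$. Every average with nonnegative weights therefore has error at least $(1-\gamma)^K$, whatever its starting point or window.

## IV. Lower bounds for arbitrary estimators

### A. A family of networks

Put $\rho=1-\gamma-1/K$. Let $\mathbf A$ be a nonnegative $J\times J$ matrix with positive diagonal and $\|\mathbf A\|\le\rho$. Assume that its row sums $a_k$ and column sums $a'_k$ are at most one. Set
$$m=(24KJ)^2,\qquad M=2KJm .$$

The network $\mathbf P(\mathbf A)$ has three blocks $O,G,H$ of $M$ nodes each, and blocks $C_1,\dots,C_J$ of $m$ nodes each. Thus $n=(6K+1)Jm$. The entry $P_{ij}$ depends only on the blocks containing $i$ and $j$:

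- It is $1/(4M)$ between $O$ and $G$, and between $G$ and $H$, in both directions.
- It is $A_{kl}/m$ for $i\in C_k$, $j\in C_l$.
- It is $(1-a_k)/M$ for $i\in C_k$, $j\in H$.
- It is $(1-a'_l)/M$ for $i\in H$, $j\in C_l$.
- Within each of $O,G,H$, it is the constant that makes the rows sum to one.

All other entries are zero. We will hide a change of the data in the blocks $C_k$ from the nodes of $O$. The block $G$ ensures that only the sum of the messages of $H$ can affect those nodes.

**Lemma 4.** The matrix $\mathbf P(\mathbf A)$ belongs to $\mathcal D$, and to $\mathcal S$ if $\mathbf A$ is symmetric. Suppose that $\boldsymbol\delta\in[-\frac12,\frac12]^J$ satisfies
$$|\mathbf 1^T(\mathbf I-\mathbf A^t)\boldsymbol\delta|\le\Delta/m,\qquad 1\le t<K. \tag{6}$$
Then on $\mathbf P(\mathbf A)$, every choice of estimators has root mean square error at least $|\mathbf 1^T\boldsymbol\delta|/(40KJ)$ for some data.

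*Proof:* See Appendix D.

### B. Symmetric networks

**Theorem 2.** There is an absolute constant $c>0$ such that
$$R_{\mathcal S}(K)\ge cK^{-9}\,e^{-\Psi(b,\,K\ln(1/\rho))} .$$
The bound holds on a network with $O(K^9)$ nodes that depends only on $K$ and $\gamma$.

*Proof:* See Appendix E.

### C. Directed networks

**Theorem 3.** We have
$$\frac{\rho^K}{80K^2}\le R_{\mathcal D}(K)\le(1-\gamma)^K+2K\Delta .$$

*Proof:* The upper bound is attained by $\tilde\theta_i=x_i(K)$, by (2).

For the lower bound, take $J=K$. Let $\mathbf U$ be the shift given by $(\mathbf U\boldsymbol\delta)_k=\delta_{k+1}$ for $k<K$ and $(\mathbf U\boldsymbol\delta)_K=0$. Define $\boldsymbol\delta$ by
$$\sum_{k>t}\delta_k=\tfrac12\rho^{K-1-t},\qquad0\le t<K .$$
Then $|\delta_k|\le1/2$, and $\mathbf 1^T(\rho\mathbf U)^t\boldsymbol\delta=\rho^{K-1}/2$ for all $0\le t<K$. By continuity, (6) holds for $\mathbf A=\rho((1-\varepsilon)\mathbf U+\varepsilon\mathbf I)$ when $\varepsilon>0$ is small enough. Apply Lemma 4. ∎

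### D. The error floor

The next bound shows that no estimator improves the worst-case order $K^{-1}$ of the mean square error obtained for (1) in [1], [2].

**Theorem 4.** We have $R_{\mathcal D}(K)\ge R_{\mathcal S}(K)\ge\Delta/(40\sqrt K)$.

*Proof:* Take $n=2$ and $\mathbf P=\mathbf 1\mathbf 1^T/2$. Compare $\mathbf y=(0,\Delta/4)$ with $\mathbf y'=(0,\Delta/4+\varepsilon\Delta)$, where $\varepsilon=1/(5\sqrt K)$.

Given the past messages, node 2 rounds up with probability $1/4$ or $3/4$ under $\mathbf y$. Under $\mathbf y'$ it rounds between the same two levels, and this probability is larger by $\varepsilon$. By the chain rule, the Kullback–Leibler divergence between the views of node 1 is at most $16K\varepsilon^2/3=16/75$. Pinsker's inequality gives $d_{\rm TV}<1/2$. Apply (3) with $\varphi=1/2$ and $D=\varepsilon\Delta/2$. ∎

### E. The exact exponents

**Theorem 5.** Let $\Delta\to0$ and $\gamma\to0$ with $\ln(1/\gamma)=o(b)$, and let $\gamma K/b\to\kappa\in(0,\infty)$. Then
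$$R_{\mathcal S}(K)=\Delta^{\Phi(\kappa)+o(1)},\qquad R_{\mathcal D}(K)=\Delta^{\min\{\kappa,1\}+o(1)} .$$

*Proof:* In this limit $\ln K=o(b)$, $T_K/K\to1$ and $K\ln(1/\rho)/b\to\kappa$. Since $\Phi$ is continuous, Theorems 1 and 2 give the first formula. Theorems 3 and 4 give the second. ∎

We have $\Phi(\kappa)=1$ exactly when $\kappa\ge2/\pi$. In this limit, accuracy $\Delta^{1+o(1)}$ therefore takes $(2/\pi+o(1))\,b/\gamma$ steps on symmetric networks and $(1+o(1))\,b/\gamma$ steps on directed ones. Without quantization, a Chebyshev filter would reach the same accuracy on symmetric networks in about $b/\sqrt{2\gamma}$ steps.

*Remark 3:* Lemmas 1 and 3 also determine the exponent of a penalized Chebyshev problem of the kind studied in [9], [10]. In the limit of Theorem 5,
$$\min_{\deg p\le K,\ p(1)=1}\Big(\max_{[0,1-\gamma]}|p|+\Delta\|p\|_1\Big)=\Delta^{\Phi(\kappa)+o(1)},$$
where $\|p\|_1$ is the sum of the absolute values of the coefficients.

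*Remark 4:* The hard networks must grow with $K$. On a fixed network, a minimal-polynomial filter [7] has error $O(\Delta)$ after $n$ steps as $\Delta\to0$, by (2).

## V. Numerical illustration

The table evaluates the formulas of Theorem 5; it is not a simulation.

| $\kappa$ | 0.05 | 0.10 | 0.25 | 0.50 | $2/\pi$ | 1 |
|---|---|---|---|---|---|---|
| Optimal exponent, symmetric | 0.35 | 0.49 | 0.74 | 0.95 | 1 | 1 |
| Optimal exponent, directed | 0.05 | 0.10 | 0.25 | 0.50 | 0.64 | 1 |

Since $\Phi(\kappa)\sim\sqrt{8\kappa/\pi}$ as $\kappa\to0$, the gain on symmetric networks is largest at coarse accuracy. Algorithm 1 obtains about half of the available digits in a tenth of the time that the plain iteration needs for all of them.

## VI. Conclusions and future works

For recursion (1) on doubly stochastic networks, we have found the best worst-case error exponent of any estimator in the high-resolution, small-gap limit. A linear running average is optimal in this sense. It reaches the quantization floor $\pi/2$ times sooner than the plain iteration on symmetric networks, while no estimator gains in the worst case on directed ones.

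The bounds differ by powers of $K$, so they do not determine the exponent when $\ln(1/\gamma)$ is comparable to $\ln(1/\Delta)$. The hard networks are also dense. It remains open whether nonlinear estimators can do better on networks of bounded degree.

## Appendix A: Proof of Lemma 1

Put $\mu=gK$ and $\nu=2b/\pi$. If $\mu\ge\nu$, the claim is $|p(1)|\le e^b$, which is assumed. So let $\mu<\nu$. On the strip $0<\operatorname{Re}\zeta<\pi/2$, define
$$s(\zeta)=\frac1K\Big(\nu\sin\zeta-\frac{\nu-\mu}{\sin\zeta}\Big),\qquad h(\zeta)=p\big(e^{-s(\zeta)}\big)\,e^{-(\nu-\mu)\cot\zeta}.$$

We first check that $h$ is bounded. The maximum principle, applied to $p(\lambda)$ and to $\lambda^Kp(1/\lambda)$, gives
$$|p(e^{-s})|\le e^b\exp\big(K\max\{0,-\operatorname{Re}s\}\big).$$
In the strip, $\sin\zeta$ and $1/\sin\zeta$ have positive real parts. Hence
$$K\max\{0,-\operatorname{Re}s(\zeta)\}\le(\nu-\mu)\operatorname{Re}(1/\sin\zeta).$$
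Moreover, $1/\sin\zeta-\cot\zeta=\tan(\zeta/2)$ has modulus at most one there. Thus $|h|\le e^{b+\nu}$.

On both boundary lines, $\cot\zeta$ is purely imaginary. On $\operatorname{Re}\zeta=0$ with $\zeta\ne0$, the number $s(\zeta)$ is imaginary, so $|h|\le e^b$. On $\operatorname{Re}\zeta=\pi/2$, the number $\sin\zeta$ is real and at least one. There $s(\zeta)\ge\mu/K=g$, so $|h|\le1$.

The three-lines theorem remains valid for a bounded function with one exceptional boundary point, by Lindelöf's maximum principle. It gives
$$|h(\zeta)|\le e^{\nu(\pi/2-\zeta)}\qquad\text{for real }\zeta\in(0,\pi/2).$$
Take $\zeta=\pi/2-\beta$, where $\sin^2\beta=\mu/\nu$. Then $s(\zeta)=0$ and $(\nu-\mu)\cot\zeta=\nu\sin\beta\cos\beta$. Therefore $|p(1)|\le e^{\nu(\beta+\sin\beta\cos\beta)}$, as claimed. ∎

## Appendix B: Proof of Lemma 2

Increasing $z$ by $1/\ell$ changes the list of arguments only by replacing $z$ with $z+1$. Hence $\Sigma_\ell(z+r/\ell)$ has the law of $\Sigma_\ell(z)+r$, and it suffices to treat $r=0$.

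For $E\subset\mathbb Z$, the function $z\mapsto\Pr\{\Sigma_\ell(z)\in E\}$ is continuous and piecewise polynomial. Let $W_j$ be the sum with its $j$th term omitted. The derivative has modulus at most $\sum_jd_{\rm TV}(W_j,W_j+1)$.

Up to an integer shift, $W_j$ is a sum of independent Bernoulli variables. Its law is log-concave and hence unimodal, so
$$d_{\rm TV}(W_j,W_j+1)=\max_k\Pr\{W_j=k\}.$$
If $\sigma^2$ is its variance, Fourier inversion bounds this maximum by
$$\frac1{2\pi}\int_{-\pi}^\pi e^{-2\sigma^2\sin^2(u/2)}du\le\frac1\sigma .$$
The rounding probabilities are equally spaced modulo one. At least $\ell/2-2\ge\ell/3$ of those in $W_j$ lie in $[1/4,3/4]$, so $\sigma^2\ge\ell/16$. The derivative is therefore at most $4\sqrt\ell$ in modulus. ∎

## Appendix C: Proof of Lemma 3

Define
$$F(s)=\int_{\mathbb R}\exp\big(-sT\operatorname{sech}u+i\nu u-i\mu\tanh u\big)\operatorname{sech}^2u\,du .$$
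For real $s$, the imaginary part of the integrand is odd. Thus $Z=F(0)$. Once $Z>0$ is known, $\int\operatorname{sech}^2u\,du=2$ gives $\sum_k|w_k|\le2/Z$.

*Step 1: Truncation.* A Poisson variable $X$ of mean $\tau\le T$ satisfies $\mathbb E\lambda^X=e^{-(1-\lambda)\tau}$. Bernstein's inequality gives
$$\Pr\{X\ge T+\sqrt{2Tb}+b/3\}\le e^{-b},$$
and so $\Pr\{X>K\}\le e^{-b}$. Consequently,
$$|Zp(\lambda)-F(1-\lambda)|\le4e^{-b},\qquad|\lambda|\le1. \tag{7}$$

*Step 2: The function $F$ is small for $s\ge\gamma$.* For $0\le\operatorname{Im}u<\pi/2$, we have $\operatorname{Re}\operatorname{sech}u>0$ and $|\tanh(u/2)|<1$. The identity
$$\operatorname{sech}u+i\tanh u=\frac{1+i\tanh(u/2)}{1-i\tanh(u/2)}$$
shows that its left side has positive real part. Since $\mu=\gamma T$, the expression
$$-sT\operatorname{sech}u-i\mu\tanh u=-(s-\gamma)T\operatorname{sech}u-\mu(\operatorname{sech}u+i\tanh u)$$
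has nonpositive real part for $s\ge\gamma$.

Shift the contour to $\operatorname{Im}u=\vartheta\triangleq\pi/2-1/\nu$. This is allowed because the integrand is analytic and decays exponentially at both ends. We obtain
$$|F(s)|\le e^{-\nu\vartheta}\int_{\mathbb R}\frac{dv}{\sinh^2v+\cos^2\vartheta}\le\frac{\pi e^{1-b}}{\sin(1/\nu)}\le14\nu e^{-b}.$$
Together with (7), this gives the stated bound on $p$.

*Step 3: The normalization is large.* Substitute $r=\tanh u$ and regard $Z$ as a function of $\mu$:
$$Z(\mu)=\int_{-1}^1e^{i\nu\operatorname{artanh}r-i\mu r}\,dr,\qquad Z(0)=\frac{\pi\nu}{\sinh(\pi\nu/2)}\ge2\pi\nu e^{-b}.$$
The derivative of $(1-r^2)e^{i\nu\operatorname{artanh}r-i\mu r}$ integrates to zero over $(-1,1)$. This yields
$$\mu Z''+2Z'+(\mu-\nu)Z=0 .$$
Hence $f(\mu)=\mu Z(\mu)$ solves the Coulomb wave equation
$$f''=\chi^2f,\qquad\chi(\mu)=\sqrt{\nu/\mu-1},\qquad f(0)=0,\quad f'(0)=Z(0).$$
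It follows that $f$ is positive and convex on $(0,\nu]$. In particular, $Z(\mu)\ge Z(0)$ there.

Let $L=f'/f$. Near zero, $L\sim1/\mu$ exceeds $\chi$. On $(0,\nu)$,
$$(L-\chi)'=-(L-\chi)(L+\chi)-\chi',$$
and $\chi'<0$. So $L-\chi$ cannot decrease to zero, and $L\ge\chi$ throughout.

Note that $\int_0^{1/\nu}\chi\le2$. For $1/\nu\le\mu\le\nu$, integrating $L\ge\chi$ gives
$$Z(\mu)\ge\frac{f(1/\nu)}{\nu}\,e^{\Psi(b,\mu)-2}\ge\frac{Z(0)}{\nu^2}\,e^{\Psi(b,\mu)-2}\ge\frac{e^{\Psi(b,\mu)-b}}{2\nu}.$$
For $\mu<1/\nu$, the same final bound follows from $Z(\mu)\ge Z(0)$ and $\Psi(b,\mu)\le2$. Finally, $\Psi(b,\gamma T)=\Psi(b,\gamma T_K)$, because $\Psi$ is constant in $\mu$ for $\mu\ge\nu$. ∎

## Appendix D: Proof of Lemma 4

*Step 1: The network is admissible.* The total weight that a row of $H$ gives to other blocks is at most $1/4+1/(2K)<1$. Thus all entries are nonnegative and the diagonal is positive. Since $\sum_ka_k=\sum_ka'_k$, the columns also sum to one. Symmetry of $\mathbf A$ gives symmetry of $\mathbf P$.

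Consider a vector $\mathbf x$ with mean zero on $H$. Replacing its entries by their block means leaves $\mathbf P\mathbf x$ unchanged and does not increase $\|\mathbf x\|$. So assume that it takes values $x_O,x_G,0$ on $O,G,H$ and $v_k$ on $C_k$.

On $O\cup G$, the matrix acts by $\frac14\left(\begin{smallmatrix}3&1\\1&2\end{smallmatrix}\right)$, whose squared norm is below $0.82$. On the blocks $C_k$, it acts by $\mathbf A$. On $H$, the value of $\mathbf P\mathbf x$ is
$$\frac{x_G}4+\frac mM\sum_l(1-a'_l)v_l .$$
By Cauchy–Schwarz, $H$ contributes at most $Mx_G^2/8+m\|\mathbf v\|^2/K$ to $\|\mathbf P\mathbf x\|^2$. Therefore
$$\|\mathbf P\mathbf x\|^2\le0.945\,M(x_O^2+x_G^2)+(\rho^2+1/K)\,m\|\mathbf v\|^2\le(1-\gamma)^2\|\mathbf x\|^2,$$
where we used $\gamma\le1/40$ and $K\ge2$.

These vectors form a subspace of codimension one. By the min–max principle, the second singular value of $\mathbf P$ is at most $1-\gamma$. For a doubly stochastic matrix, that singular value equals $\|\mathbf P-\mathbf 1\mathbf 1^T/n\|$.

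*Step 2: Two data vectors.* Let $\mathbf y$ vanish on $O\cup G$. In every other block, of size $\ell\in\{m,M\}$, assign the values
$$0,\ \Delta/\ell,\ \dots,\ (\ell-1)\Delta/\ell .$$
Obtain $\mathbf y'$ by adding $\delta_k$ to every entry in $C_k$. Both vectors lie in $[-1,1]^n$, and their means differ by
$$D=\frac mn|\mathbf 1^T\boldsymbol\delta|\ge\frac{|\mathbf 1^T\boldsymbol\delta|}{7KJ}. \tag{8}$$

Let $\mathbf N(t)=\Delta^{-1}\sum_{s<t}\mathcal Q(\mathbf x(s))$. Then $\mathbf x(t)=\mathbf y-\Delta(\mathbf I-\mathbf P)\mathbf N(t)$. Rounding commutes with integer shifts, so
$$\mathbf N(t+1)=q\big(\mathbf P\mathbf N(t)+\mathbf y/\Delta\big). \tag{9}$$
The vector $\mathbf P\mathbf N(t)$ is constant on blocks and depends only on the block sums of $\mathbf N(t)$.

Write $S_H$ and $S_k$ for these sums over $H$ and $C_k$, and use primes for the run started from $\mathbf y'$. By (9), given the past, the next values of these sums are independent and have laws $\Sigma_M(z_H)$ and $\Sigma_m(z_k)$. Here $z_H$ and $z_k$ are the block values of $\mathbf P\mathbf N(t)$. In the primed run, $z'_k$ also includes the term $\delta_k/\Delta$.

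*Step 3: Coupling.* Put
$$\boldsymbol\xi(t)=\Delta^{-1}\sum_{s<t}\mathbf A^s\boldsymbol\delta,$$
and let $r_k(t)$ be an integer nearest to $m\xi_k(t)$. We aim to maintain
$$N'_i(t)=N_i(t)\ \ (i\in O\cup G),\qquad S'_H(t)=S_H(t),\qquad S'_k(t)=S_k(t)+r_k(t). \tag{10}$$
This holds at $t=0$. Suppose it holds at some $t<K$.

The nodes of $O\cup G$ have identical inputs in (9) in the two runs. We give them identical random numbers.

For $C_k$, we have $z'_k-z_k=(\mathbf A\mathbf r(t))_k/m+\delta_k/\Delta$. Since $\boldsymbol\xi(t+1)=\mathbf A\boldsymbol\xi(t)+\boldsymbol\delta/\Delta$ and the row sums of $\mathbf A$ are at most one,
$$|z'_k-z_k-r_k(t+1)/m|\le1/m .$$
By Lemma 2, the next sums can be coupled to satisfy (10), except with probability $4/\sqrt m$.

For $H$, we have $z'_H-z_H=\mathbf 1^T(\mathbf I-\mathbf A)\mathbf r(t)/M$. Using $(\mathbf I-\mathbf A)\boldsymbol\xi(t)=(\mathbf I-\mathbf A^t)\boldsymbol\delta/\Delta$ and (6), we get
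$$|z'_H-z_H|\le\frac{m}{M\Delta}\big|\mathbf 1^T(\mathbf I-\mathbf A^t)\boldsymbol\delta\big|+\frac J{2M}\le\frac{2J}M .$$
By Lemma 2, the next sums can be made equal, except with probability $8J/\sqrt M\le8J/\sqrt m$.

We couple the blocks independently, and continue the two runs independently after any failure. The probability of a failure within $K$ steps is at most $12KJ/\sqrt m=1/2$.

If there is no failure, all messages and random numbers in $O\cup G$ agree. Every node of $O$ then has the same view in both runs. These nodes form a fraction at least $2/7$ of the network. Equations (3) and (8) give an error of at least
$$\frac{D}{\sqrt{28}}\ge\frac{|\mathbf 1^T\boldsymbol\delta|}{40KJ}.\qquad∎$$

## Appendix E: Proof of Theorem 2

Take $J=4K^2$ and $\mathbf A=\operatorname{diag}(\lambda_1,\dots,\lambda_J)$, where $\lambda_k=\rho k/J$. Then $m=O(K^6)$ and $n=O(K^9)$. Put $\eta=\Delta/m$ and
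$$V=\max\Big\{\mathbf 1^T\boldsymbol\delta:\ \|\boldsymbol\delta\|_1\le1,\ \ \Big|\sum_k\delta_k(1-\lambda_k^t)\Big|\le\eta\ \text{ for }1\le t\le K\Big\}.$$
Half of a maximizer satisfies the hypotheses of Lemma 4. Hence
$$R_{\mathcal S}(K)\ge\frac{V}{80KJ}. \tag{11}$$

By linear programming duality, there are real $c_1,\dots,c_K$ such that
$$V=\max_k|p(\lambda_k)|+\eta\sum_{t=1}^K|c_t|,\qquad\text{where }\ p(\lambda)=1-\sum_{t=1}^Kc_t(1-\lambda^t).$$
Note that $p(1)=1$, which also shows that $V>0$.

Let $B=\max_{[0,\rho]}|p|$. Markov's polynomial inequality gives $|p'|\le2K^2B/\rho$ on $[0,\rho]$. Every point of this interval is within $\rho/J$ of some $\lambda_k$. Thus $B\le V+B/2$, so $B\le2V$. On the unit circle,
$$|p|\le|p(0)|+\sum_t|c_t|\le2V+V/\eta\le2V/\eta .$$

Apply Lemma 1 to $p/(2V)$, with $g=\ln(1/\rho)$ and with $\ln(1/\eta)=b+\ln m$ in place of $b$. Since $\partial\Psi/\partial b\le1$,
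$$\frac1{2V}\le e^{\Psi(b+\ln m,\,gK)}\le m\,e^{\Psi(b,gK)} .$$
Substituting in (11) gives
$$R_{\mathcal S}(K)\ge\frac{e^{-\Psi(b,gK)}}{160KJm}.$$
The denominator is a constant multiple of $K^9$. ∎

## References

[1] S. Zhu, Y. C. Soh and L. Xie, "Distributed parameter estimation with quantized communication via running average," *IEEE Trans. Signal Process.*, 2015, arXiv:1412.7281.

[2] J. Fang and H. Li, "Distributed consensus with quantized data via sequence averaging," *IEEE Trans. Signal Process.*, 2010.

[3] T. C. Aysal, M. J. Coates and M. G. Rabbat, "Distributed average consensus with dithered quantization," *IEEE Trans. Signal Process.*, 2008.

[4] P. Frasca, R. Carli, F. Fagnani and S. Zampieri, "Average consensus on networks with quantized communication," *Int. J. Robust Nonlinear Control*, 2009.

[5] T. Li, M. Fu, L. Xie and J.-F. Zhang, "Distributed consensus with limited communication data rate," *IEEE Trans. Autom. Control*, 2011.

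[6] C.-S. Lee, N. Michelusi and G. Scutari, "Finite rate distributed weight-balancing and average consensus over digraphs," arXiv:1901.00611.

[7] S. Sundaram and C. N. Hadjicostis, "Finite-time distributed consensus in graphs with time-invariant topologies," *Proc. American Control Conf.*, 2007.

[8] E. Kokiopoulou and P. Frossard, "Polynomial filtering for fast convergence in distributed consensus," *IEEE Trans. Signal Process.*, 2009.

[9] D. Scieur, A. d'Aspremont and F. Bach, "Regularized nonlinear acceleration," *Math. Program.*, 2020.

[10] M. Barré, A. Taylor and A. d'Aspremont, "Convergence of a constrained vector extrapolation scheme," *SIAM J. Math. Data Sci.*, 2022.

[11] P. Borwein, T. Erdélyi and G. Kós, "Littlewood-type problems on [0,1]," *Proc. London Math. Soc.*, 1999.

[12] Y. Polyanskiy, A. T. Suresh and Y. Wu, "Sample complexity of population recovery," *Proc. COLT*, 2017.

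[13] J. G. McWhirter and E. R. Pike, "On the numerical inversion of the Laplace transform and similar Fredholm integral equations of the first kind," *J. Phys. A*, 1978.
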